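# How Transformers Embed Subsequences: A Short Proof with Three Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun et al. (2025) claim that a decoder-only transformer of logarithmic depth and dimension can represent, at each position, a positive combination of nearly orthogonal embeddings of the prescribed subsequences that end there. We give a short proof in the same architecture, with no induction and no error propagation. Three blocks suffice for subsequences of any length, and every coefficient is exactly 1. The proof rests on one observation: expanding a softmax denominator as a geometric series lists all small sets of input positions. The original statement needs one correction, because it fails on prefixes that repeat a single token. We prove it for every set of subsequences for which it is true, and for all sets when inputs carry a start token. The statement does not bound the number of heads, and we use polynomially many for each fixed subsequence length. We also show that any construction needs polynomially many heads or polynomially many bits of precision.

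## 1. Introduction

A language model often reacts to a few scattered tokens of its prompt. Sun et al. (2025) explain hallucinations through such *subsequence associations*. Their main theorem supplies the mechanism: transformer features can be sums of nearly orthogonal vectors, one for each relevant subsequence of the input.

Their argument cuts each subsequence in half and reassembles the halves over logarithmically many blocks. This route meets two difficulties. First, halves can interleave. In the input $[a,c,b,d]$, the half $[a,b]$ ends before the half $[c,d]$ ends, which is all that the induction step tests. Yet $[a,b,c,d]$ does not occur. Second, every block must read intermediate results from a sum of vectors that are only nearly orthogonal, and the interference grows with the number of terms.

This suggests a question: *can a transformer detect a subsequence without first detecting its parts?* It can. Suppose that one position has attention score $0$ and each other position $j$ has score $\kappa_j\ln y$. For small $y>0$, the attention weight of the first position is
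$$
\frac1{1+\sum_j y^{\kappa_j}}=1-\sum_j y^{\kappa_j}+\sum_{i,j}y^{\kappa_i+\kappa_j}-\cdots .
$$
If the $\kappa_j$ are generic positive codes for position and token, each exponent names a collection of tokens together with their order. Heads that differ only in $y$ can then read off any coefficient.

Our contributions are as follows.

- **A Direct Proof.** We meet the stated bounds on depth, feed-forward width and dimension with three explicit blocks (Section 2.2). The only outside result used is Hoeffding's inequality.
- **The Exact Scope.** We determine the sets of subsequences for which the statement is true (Sections 2.2 and 2.3).
- **The Cost in Heads.** We use many heads where the original argument uses two. We show that no two-head construction of moderate precision exists (Section 2.3).

## 2. Foundation of Subsequence Embedding

This section covers a) what the embedding theorem asserts (Section 2.1), b) how three blocks achieve it (Section 2.2), and c) what no construction can achieve (Section 2.3). Formal statements and complete proofs are in the appendices.

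**Setting.** We keep the architecture of Sun et al. (2025, Appendix A.3), which has real weights and no positional encoding. Fix a finite vocabulary $\mathcal V$ and a context length $n$. On input $\mathbf s=[x_1,\dots,x_n]\in\mathcal V^n$, position $t$ starts with the unit vector $\phi^{(1)}_t=\varphi(x_t)$. Each of the $H$ heads of block $l$ has its own matrices $W_{KQ},W_{OV}\in\mathbb R^{d\times d}$ and outputs
$$
\frac{\sum_{j\le t}e^{\sigma_j}\,W_{OV}\phi^{(l)}_j}{\sum_{j\le t}e^{\sigma_j}},
\qquad \sigma_j=\phi^{(l)\top}_jW_{KQ}\,\phi^{(l)}_t .
$$
With $\mathbf v_t$ the concatenation of these outputs, a layer of $d_f$ neurons performs the update
$$
\phi^{(l+1)}_t=\phi^{(l)}_t+W_{F_2}\operatorname{ReLU}(W_{F_1}\mathbf v_t-\mathbf b).
$$

### 2.1 Basics of Subsequence Embedding

Write $\tilde{\mathbf s}\sqsubseteq\mathbf s$ when the tokens of $\tilde{\mathbf s}$ occur in $\mathbf s$ in order, possibly with gaps. Let $\mathbf s_{[:t]}=[x_1,\dots,x_t]$, let $\tilde{\mathbf s}_{[-1]}$ be the last token of $\tilde{\mathbf s}$, and put
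$$
\operatorname{Sub}(\mathbf s,t)=\{\tilde{\mathbf s}:\tilde{\mathbf s}\sqsubseteq\mathbf s_{[:t]},\ \tilde{\mathbf s}_{[-1]}=x_t\}.
$$
Throughout, $0<\epsilon<1$. The set $\mathcal S$ consists of the single tokens and of $N_s\ge1$ *patterns*, which are sequences of length between $2$ and $\eta$.

**Definition 2.1 (Subsequence Embedding).** A map $\varphi$ from $\mathcal S$ to unit vectors of $\mathbb R^d$ is *$\epsilon$-orthogonal* if $|\langle\varphi(\tilde{\mathbf s}),\varphi(\tilde{\mathbf s}')\rangle|<\epsilon$ whenever $\tilde{\mathbf s}\ne\tilde{\mathbf s}'$. A transformer with $L$ blocks *embeds* $\mathcal S$ if, for such a map and for all $\mathbf s$ and $t$,
$$
\phi_t^{(L+1)}(\mathbf s)=\sum_{\tilde{\mathbf s}\in\mathcal S\cap\operatorname{Sub}(\mathbf s,t)}\mu_{\tilde{\mathbf s}}\,\varphi(\tilde{\mathbf s})
\tag{1}
$$
with coefficients $\mu_{\tilde{\mathbf s}}>0$, which may depend on $\mathbf s$ and $t$.

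The theorem of Sun et al. (2025, Theorem 2.4, stated formally in their Appendix A.3) asserts that every $\mathcal S$ can be embedded with
$$
L=O(\log_2\eta),\qquad d_f=O(N_s\eta),\qquad d=O\big(\epsilon^{-2}\ln(\epsilon(|\mathcal V|+N_s\eta))\big).
\tag{2}
$$
The last logarithm must be bounded away from zero for the bound to make sense, so we read its argument as being at least $2$.

### 2.2 Subsequences Encoded in Three Blocks

Call a sequence *constant* if all its tokens are equal.

**Theorem 2.2 (informal; see Theorem A.2).** *For every $\mathcal S$, $n$ and $\epsilon$, there are an $\epsilon$-orthogonal map and a transformer with*
$$
L=3,\qquad d_f=2N_s+3,\qquad d=O\big(\epsilon^{-2}\ln(2+\epsilon(|\mathcal V|+N_s))\big)
$$
*such that (1) holds, with all coefficients equal to $1$, whenever $\mathbf s_{[:t]}$ is not constant. It holds at every position if no constant pattern fits in the context, or if the input begins with a reserved start token.*

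These parameters satisfy (2).

**Insight.** The first block marks the opening run of equal tokens, which then serves as the reference with score $0$. The second block uses one head to give every later position a generic code. The third block reads coefficients from the geometric series and writes the embeddings. No block ever has to decode a sum of subsequence embeddings.

> **Takeaway.** One scalar per position is enough for a softmax denominator to record all short subsequences. The depth therefore need not grow with $\eta$.

### 2.3 Limits of Subsequence Embedding

The exception for constant prefixes is forced by the architecture.

**Proposition 2.3 (informal; see Proposition B.1).** *If $\mathcal S$ has a constant pattern of length at most $n$, then no transformer of any size embeds $\mathcal S$.*

The remaining resource is the number of heads, which (2) leaves free. The original argument uses two per block. Our first two blocks use two and one. Our third uses up to $(n|\mathcal V|)^{2\eta+2}+4$, with large weights that depend on $n$. Some cost of this kind is unavoidable.

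**Proposition 2.4 (informal; see Proposition B.2).** *For a suitable constant $\eta$, there are sets $\mathcal S$ without constant patterns such that every $p$-bit transformer embedding $\mathcal S$ within the bounds (2) has $Hp\ge n^{\Omega(1)}$.*

We do not claim that our head count is optimal. We also leave open whether a bounded number of heads suffices at unlimited precision.

> **Takeaway.** The original statement is true exactly when $\mathcal S$ has no constant pattern of length at most $n$. It describes what transformers can represent, and it cannot be realized in general with few heads and moderate precision.

## 3. Summary of Related Work

**Subsequence embedding.** The statement is due to Sun et al. (2025), and we know of no other proof. From their construction we keep the nearly orthogonal vectors, a head that copies the current token, and dedicated neurons that write each pattern's vector. We replace their spherical-cap estimates by the standard random-sign argument.

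**Position without positional encoding.** Kazemnejad et al. (2023) recover position from the attention paid to a start token, and our second block adapts this idea. Hayakawa and Sato (2024) also consider how a causal transformer can manufacture a substitute for the start token, which is the role of our first block. The obstruction on constant inputs was observed by Bhattamishra et al. (2020).

**Computing with many heads.** The closest construction is that of Rajaraman et al. (2026). They treat heads as rational functions and compute Boolean functions with one head per monomial, in dimension $O(n)$. Since (2) allows no dependence on $n$, we obtain all monomials of low degree from a single scalar key. Kajitsuka and Sato (2024) use one head to give contexts distinct identifiers, but decode them with a feed-forward layer that grows with the number of contexts. Our Lemma A.1 combines two classical devices, Kronecker substitution and Richardson extrapolation.

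**Lower bounds.** Proposition 2.4 is a reduction to a theorem of Chen et al. (2024). Yang et al. (2025) use subsequence-testable languages to prove a depth hierarchy for fixed-precision transformers that must handle all input lengths. This is consistent with Theorem 2.2, where $n$ is fixed and arithmetic is exact.

## 4. Conclusion

The subsequence embedding theorem follows from a geometric series and polynomial interpolation. The resulting transformer has three blocks, a feed-forward width independent of the pattern length, and an exact output. Constant prefixes are the only exception, and a start token removes it.

## References

- S. Bhattamishra, K. Ahuja, N. Goyal. On the ability and limitations of transformers to recognize formal languages. arXiv:2009.11264, 2020.
- L. Chen, B. Peng, H. Wu. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975, 2024.
- D. Hayakawa, I. Sato. Theoretical analysis of hierarchical language recognition and generation by transformers without positional encoding. arXiv:2410.12413, 2024.
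- W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58:13–30, 1963.
- T. Kajitsuka, I. Sato. Are transformers with one layer self-attention using low-rank weight matrices universal approximators? *ICLR*, 2024.
- A. Kazemnejad, I. Padhi, K. Natesan Ramamurthy, P. Das, S. Reddy. The impact of positional encoding on length generalization in transformers. arXiv:2305.19466, 2023.
- R. Rajaraman, R. Sundaram, A. Tesfaye. The head complexity of Boolean functions in single-layer attention. arXiv:2609.04046, 2026.
- Y. Sun, Y. Gai, L. Chen, A. Ravichander, Y. Choi, D. Song. Why and how LLMs hallucinate: Connecting the dots with subsequence associations. arXiv:2504.12691, version of April 2025.
- A. Yang, M. Cadilhac, D. Chiang. Knee-deep in C-RASP: A transformer depth hierarchy. arXiv:2506.16055, 2025.

## A. Theoretical Details

### A.1 Notations

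**Opening run.** For an input $\mathbf s$, let $k=k(\mathbf s)$ be the largest index with $x_1=\dots=x_k$. Thus $\mathbf s_{[:t]}$ is constant exactly when $t\le k$.

**Coordinates.** We take $\varphi$ from Lemma A.3. All its vectors have the same nonzero value in one coordinate, and they vanish in three *scratch* coordinates. The first two blocks write only to scratch coordinates. Hence, at the input of every block, the vector $\varphi(x_t)$, the constant $1$ and the scratch entries are linear functions of the feature at $t$.

**Heads and neurons.** We specify a head by its *score*, which is bilinear in the features at $j$ and $t$, and its *value*, which is linear in the feature at $j$. A neuron applies ReLU to an affine function of the head outputs and adds that multiple of a fixed vector to the feature. Unused heads and neurons get zero weights.

**Constants.** There are finitely many pairs $(\mathbf s,t)$. Constants called large or small are chosen once for all of them.

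### A.2 Three Blocks as a Subsequence Embedder

**Lemma A.1 (Reading a coefficient).** *Let $m\ge1$ be an integer, let $\Lambda$ be a finite set, and put $D=(|\Lambda|+1)^m$. Let the codes $\kappa(\lambda)\in(m,m+1)$, $\lambda\in\Lambda$, be linearly independent over $\mathbb Q$. For $k\ge1$ and $X\subseteq\Lambda$, define*
$$
G_{k,X}(y)=\frac{k}{k+\sum_{\lambda\in X}y^{\kappa(\lambda)}} .
$$
*Let $T\subseteq\Lambda$ with $|T|\le m$, and put $\kappa(T)=\sum_{\lambda\in T}\kappa(\lambda)$. There are reals $p_0,\dots,p_{D-1}$ such that, for all $k$ and $X$,*
$$
\lim_{\delta\to0^+}\ \delta^{-\kappa(T)}\sum_{i=0}^{D-1}p_i\,G_{k,X}(2^i\delta)=(-1/k)^{|T|}\,|T|!\;\mathbf 1\{T\subseteq X\}.
$$

*Proof.* Let $E$ be the set of sums of at most $m$ codes, with repetition allowed. It has at most $D$ elements, all smaller than $m(m+1)$. As $y\to0^+$, the geometric series gives
$$
G_{k,X}(y)=\sum_{q=0}^m\Big(-\frac1k\sum_{\lambda\in X}y^{\kappa(\lambda)}\Big)^q+O(y^{m(m+1)})
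=\sum_{e\in E}a_ey^e+O(y^{m(m+1)}).
$$
By independence, a sum of codes equals $\kappa(T)$ only if it uses each element of $T$ once and nothing else. So $a_{\kappa(T)}$ equals the claimed limit.

Choose a polynomial $P(z)=\sum_{i<D}p_iz^i$ with $P(2^{\kappa(T)})=1$ and $P(2^e)=0$ for every other $e\in E$. Then
$$
\sum_ip_i\,G_{k,X}(2^i\delta)=\sum_{e\in E}a_e\delta^eP(2^e)+O(\delta^{m(m+1)})=a_{\kappa(T)}\delta^{\kappa(T)}+O(\delta^{m(m+1)}).
$$
Divide by $\delta^{\kappa(T)}$ and use $\kappa(T)<m(m+1)$. ∎

**Theorem A.2 (Subsequence embedding in three blocks).** *For every $\mathcal S$, $n$ and $\epsilon$, there are an $\epsilon$-orthogonal map $\varphi$ and a transformer with*
$$
L=3,\quad d_f=2N_s+3,\quad d\le32\epsilon^{-2}\ln\big(2+\epsilon(|\mathcal V|+N_s)\big)+5,\quad H\le(n|\mathcal V|)^{2\eta+2}+4,
$$
*such that for every $\mathbf s\in\mathcal V^n$,*
$$
\phi^{(4)}_t(\mathbf s)=
\begin{cases}
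\displaystyle\sum_{\tilde{\mathbf s}\in\mathcal S\cap\operatorname{Sub}(\mathbf s,t)}\varphi(\tilde{\mathbf s}) & \text{if } t>k(\mathbf s),\\[3mm]
\varphi(x_t) & \text{if } t\le k(\mathbf s).
\end{cases}
$$
*In particular, the transformer embeds $\mathcal S$ if $\mathcal S$ has no constant pattern of length at most $n$. For arbitrary $\mathcal S$, identity (1) holds at all positions of every input with $k(\mathbf s)=1$, such as an input with a reserved start token.*

*Proof.* Put $m=\eta+1$. Let $c(x)$ be an affine function of $\varphi(x)$ that takes distinct positive values on $\mathcal V$. A generic linear functional plus a large constant will do.

*a) Block 1 marks the opening run.* Use two heads with value $c_j=c(x_j)$, one with score $0$ and one with score $c_j$. Their outputs $A_t$ and $B_t$ satisfy
$$
B_t-A_t=\frac{\sum_{i<j\le t}(c_i-c_j)(e^{c_i}-e^{c_j})}{t\sum_{j\le t}e^{c_j}} .
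$$
This is zero for $t\le k$ and positive for $t>k$. With $K$ large, two neurons therefore write the scratch entries
$$
f_t=\operatorname{ReLU}\big(1-K(B_t-A_t)\big)=\mathbf 1\{t\le k\},\qquad
g_t=\operatorname{ReLU}\big(A_t-K(B_t-A_t)\big)=c(x_1)f_t .
$$

*b) Block 2 assigns generic codes.* Give each position $t>k$ the *label* $\lambda_t=(x_1,\,t/k,\,x_t)$. Let $\Lambda$ be the set of labels that occur over all inputs, so that $|\Lambda|+1\le(n|\mathcal V|)^2$. For a label $\lambda=(a,\rho,b)$, put
$$
r_\lambda=(\rho-1)\,e^{\alpha c(a)+\beta c(b)}>0 .
$$
Distinct labels give distinct affine functions $(\alpha,\beta)\mapsto\ln r_\lambda$. We can therefore fix $\alpha,\beta$ so that the numbers $r_\lambda$ are distinct.

For $\theta>0$, define the codes
$$
\kappa(\lambda)=m+\frac{\theta}{\theta+r_\lambda}\in(m,m+1).
$$
As functions of $\theta$, these have distinct poles. So each nontrivial rational combination of them has only finitely many zeros. Fix $\theta>0$ outside the countable set of all these zeros. The codes are then linearly independent over $\mathbb Q$.

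Use one head with score $f_j\,(\ln\theta-\beta c(x_t))-\alpha g_j$ and value $f_j$. Its output is $u_t=1$ for $t\le k$. For $t>k$ it is
$$
u_t=\frac{k\theta e^{-\alpha c(x_1)-\beta c(x_t)}}{k\theta e^{-\alpha c(x_1)-\beta c(x_t)}+t-k}=\frac{\theta}{\theta+r_{\lambda_t}} .
$$
One neuron writes $u_t>0$ to the last scratch coordinate. Now $\kappa_t=m+u_t-(m+1)f_t$ is a linear function of the feature at $t$. It equals $0$ for $t\le k$ and $\kappa(\lambda_t)$ for $t>k$.

*c) Few labels certify a pattern.* Let $X_t(\mathbf s)=\{\lambda_j:k<j\le t\}$. Call a nonempty set $T$ of at most $m$ labels a *witness* for a pattern $\tilde{\mathbf s}$ if $T\subseteq X_{t'}(\mathbf s')$ implies $\tilde{\mathbf s}\sqsubseteq\mathbf s'_{[:t']}$, for all $\mathbf s'$ and $t'$. We claim that
$$
X_t(\mathbf s)\text{ contains a witness for }\tilde{\mathbf s}
\iff t>k\ \text{ and }\ \tilde{\mathbf s}\sqsubseteq\mathbf s_{[:t]} .
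\tag{3}
$$
The forward direction holds by definition. For the converse, fix an occurrence of $\tilde{\mathbf s}$ in $\mathbf s_{[:t]}$. Let $T$ consist of $\lambda_{k+1}$ and the labels of those positions of the occurrence that lie beyond $k$.

Suppose that $T\subseteq X_{t'}(\mathbf s')$, and let $k'=k(\mathbf s')$. Then $\mathbf s'$ starts with $x_1$. For each $\lambda_j\in T$, it has the token $x_j$ at position $jk'/k\in(k',t']$. Taking $j=k+1$ shows that $k'/k$ is an integer, so $k'\ge k$. Hence the part of the occurrence inside the opening run of $\mathbf s$ fits inside the opening run of $\mathbf s'$, and the remaining tokens follow in order. So $T$ is a witness.

*d) Block 3 detects the patterns.* For $0\le i<D=(|\Lambda|+1)^m$, use a head with score $\kappa_j\ln(2^i\delta)$ and value $f_j$. Its output is $G_{k,X_t(\mathbf s)}(2^i\delta)$. This includes the case $t\le k$, where both quantities equal $1$.

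Add one head with score $\delta^{-1}\langle\varphi(x_j),\varphi(x_t)\rangle$ and value $\varphi(x_j)$. Its score is largest exactly where $x_j=x_t$, so its output tends to $\varphi(x_t)$ as $\delta\to0^+$.

Fix a pattern $\tilde{\mathbf s}$. Apply Lemma A.1 to each of its witnesses $T$, multiply by $(-n)^{|T|}$, and sum. Together with the last head, this gives an affine function $Z_{\tilde{\mathbf s}}$ of the head outputs, with coefficients independent of $(\mathbf s,t)$, such that
$$
\lim_{\delta\to0^+}Z_{\tilde{\mathbf s}}
=\sum_{\substack{T\text{ witness for }\tilde{\mathbf s}\\ T\subseteq X_t(\mathbf s)}}(n/k)^{|T|}\,|T|!\;-\;K'\big(1-\langle\varphi(x_t),\varphi(\tilde{\mathbf s}_{[-1]})\rangle\big).
$$
Here $K'$ is a large constant. Each term of the sum is at least $1$. The factor multiplying $K'$ is zero if $x_t=\tilde{\mathbf s}_{[-1]}$ and exceeds $1-\epsilon$ otherwise. By (3), the limit is therefore at least $1$ if $t>k$ and $\tilde{\mathbf s}\in\operatorname{Sub}(\mathbf s,t)$, and at most $0$ in all other cases.

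Fix $\delta$ so small that every $Z_{\tilde{\mathbf s}}$ is always within $1/3$ of its limit. Then
$$
\operatorname{ReLU}(3Z_{\tilde{\mathbf s}}-1)-\operatorname{ReLU}(3Z_{\tilde{\mathbf s}}-2)=\mathbf 1\{t>k,\ \tilde{\mathbf s}\in\operatorname{Sub}(\mathbf s,t)\}
$$
holds exactly. Two neurons per pattern add this multiple of $\varphi(\tilde{\mathbf s})$ to the feature.

*e) Block 3 also erases the scratch entries.* Include in it copies of the three heads and three neurons of a) and b), with the neurons' output vectors negated. These heads read only token embeddings and the entries $f_j,g_j$, none of which has changed. So the copies subtract exactly $f_t$, $g_t$ and $u_t$.

What remains is $\varphi(x_t)$ plus the vectors added in d). Since $x_t$ is the only single token in $\operatorname{Sub}(\mathbf s,t)$, this is the stated output. Block 3 is the largest block, with $D+4$ heads and $2N_s+3$ neurons.

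Finally, for $t\le k$, any pattern in $\operatorname{Sub}(\mathbf s,t)$ is constant and has length at most $k$. Under either hypothesis in the last two sentences of the theorem there is no such pattern, so (1) also holds for $t\le k$. ∎

### A.3 Other Ingredients

**Lemma A.3 (Nearly orthogonal vectors).** *Let $M=|\mathcal V|+N_s$. There is an $\epsilon$-orthogonal map $\varphi$ on $\mathcal S$, in dimension $d\le32\epsilon^{-2}\ln(2+\epsilon M)+5$, all of whose vectors end in $(\sqrt{\epsilon/2},0,0,0)$.*

*Proof.* We first find $M$ unit vectors $v_{\tilde{\mathbf s}}\in\mathbb R^{d_0}$ whose pairwise inner products are less than $\epsilon/2$ in absolute value. If $M\le\epsilon^{-2}$, take an orthonormal basis, with $d_0=M$.

Otherwise let $d_0=\lceil16\epsilon^{-2}\ln M\rceil$, and draw the vectors independently and uniformly from $\{\pm d_0^{-1/2}\}^{d_0}$. Hoeffding's inequality says that the mean of $d_0$ independent uniform signs has absolute value at least $\tau$ with probability at most $2e^{-d_0\tau^2/2}$. With $\tau=\epsilon/2$, each pair fails with probability at most $2M^{-2}$. There are fewer than $M^2/2$ pairs, so some draw succeeds. In this case $M<(\epsilon M)^2$, and hence $d_0\le32\epsilon^{-2}\ln(\epsilon M)+1$.

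Now set $\varphi(\tilde{\mathbf s})=\big(\sqrt{1-\epsilon/2}\;v_{\tilde{\mathbf s}},\ \sqrt{\epsilon/2},\ 0,0,0\big)$. These are unit vectors, and their pairwise inner products are less than $\epsilon/2+\epsilon/2$ in absolute value. ∎

## B. Details of the Lower Bounds

Nothing in this appendix is used in the proof of Theorem A.2.

### B.1 Constant Patterns

**Proposition B.1.** *If $\mathcal S$ has a constant pattern of length at most $n$, then no transformer in the setting of Section 2 embeds $\mathcal S$.*

*Proof.* Let $\tilde{\mathbf s}=[a,\dots,a]$ be a shortest constant pattern, of length $i$. Take the input consisting of $n$ copies of $a$. All positions start with the same feature. Every block preserves this property, since a head then averages identical values.

Comparing (1) at positions $1$ and $i$ gives $\mu\varphi(a)=\mu'\varphi(a)+\mu''\varphi(\tilde{\mathbf s})$ with $\mu''>0$. So the unit vectors $\varphi(a)$ and $\varphi(\tilde{\mathbf s})$ are parallel, which contradicts $\epsilon<1$. ∎

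### B.2 Heads and Precision

In *$q$-sequential function composition*, a prompt of length $n$ lists the tables of functions $z_q,\dots,z_1$, with one entry per position. It ends with a start value $i_0$ and a query $w=(w_1,\dots,w_{q-1})$. The task is to output $i_q$, where $i_1=z_1(i_0)$ and $i_{\ell+1}=z_{\ell+1}(w_\ell,i_\ell)$. Arguments, values and queries each range over sets of size at most $n$.

We use Theorem 1.1 of Chen et al. (2024): *for fixed $q$ and the table sizes chosen there, a $q$-layer decoder-only transformer with $H$ heads of dimension $d$ and $p$-bit precision cannot solve this task when $Hdp\le n^{2^{-4q}}$.* Their bound is proved in a communication model that does not charge for computation within a position. It therefore allows residual connections and an arbitrary readout of the last feature.

**Proposition B.2.** *Fix $C>0$ and $\epsilon\le1/3$. There are constants $\eta$ and $\gamma>0$ with the following property. For arbitrarily large $n$, there are a vocabulary $\mathcal V$ and a set $\mathcal S$ without constant patterns such that every $p$-bit transformer that embeds $\mathcal S$ with*
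$$
L\le C\log_2\eta,\qquad d\le C\epsilon^{-2}\ln(|\mathcal V|+N_s\eta)
$$
*has $Hp\ge n^\gamma$.*

*Proof.* Choose $q\ge2$ with $C\log_2(q+2)\le q$, and let $\eta=q+2$. Take one token for each possible table entry $(\ell,\text{argument},\text{value})$, one for each start value, and one for each query. The patterns are all chains
$$
\big[(q,(w_{q-1},i_{q-1}),i_q),\ \dots,\ (2,(w_1,i_1),i_2),\ (1,i_0,i_1),\ i_0,\ w\big].
$$
None of them is constant. Also $|\mathcal V|+N_s\eta=n^{O(1)}$, so $d=O(\log n)$.

Exactly one chain occurs in a given prompt, namely the one that traces the true computation. By (1), the last feature is $\mu\varphi(w)+\mu'\varphi(\text{chain})$ with $\mu'>0$. Any four distinct embeddings are linearly independent, because their Gram matrix is strictly diagonally dominant. So the last feature determines the chain, and with it $i_q$.

The transformer thus solves the task with at most $q$ blocks, and the cited theorem gives $Hdp>n^{2^{-4q}}$. Since $d=O(\log n)$, the claim follows with $\gamma=2^{-4q-1}$ for large $n$. ∎
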